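# Hybrid Steepest-Descent Schemes with Variable Kernels for Hierarchical Convex Minimization: Exact Conditions on Nonincreasing Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function $g$ over the minimizers of a convex function $f$ by schemes that take one step for $f+\alpha_ng$ at time $n$, where $\alpha_n$ is nonincreasing and tends to zero. The kernel defining the step may change arbitrarily within uniform strong convexity and smoothness bounds. In finite dimension, under a boundedness or growth hypothesis, we prove that $\sum\alpha_n=\infty$ makes the iterates approach the solution set. This holds for every method satisfying the usual sufficient-decrease and relative-error inequalities, without an error bound or a Kurdyka–Łojasiewicz inequality. In an infinite-dimensional Hilbert space, for strongly convex $g$ and nonincreasing bounds $\delta_n$ on the distortion of the kernels, we find a necessary and sufficient condition for all such schemes to converge strongly to the solution. For a constant positive bound, it is an averaged form of Lions' condition and excludes $\alpha_n=1/(n+1)$. All nonsummable choices of $\alpha_n$ work exactly when $\sum\delta_n^2/(n+1)<\infty$.

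## 1. Introduction

Let $H$ be a real Hilbert space, let $f:H\to(-\infty,+\infty]$ be proper, lower semicontinuous, and convex, and let $g:H\to\mathbf R$ be convex and continuous. We write $\Gamma$ for the set of minimizers of $f$. A closed convex constraint can be included in $f$ through its indicator function.

*Problem 1.* Assume that $\Gamma^*:=\operatorname{argmin}\{g(x):x\in\Gamma\}$ is nonempty. Find a point of $\Gamma^*$.

For differentiable $g$, this is the hierarchical variational inequality
$$x^*\in\Gamma,\qquad \langle\nabla g(x^*),x-x^*\rangle\ge0,\quad\forall x\in\Gamma.\tag{1}$$
A standard approach, closely related to Halpern's iteration [1] and Yamada's hybrid steepest-descent method [2], takes at time $n$ a single step for
$$F_n:=f+\alpha_ng,\qquad \alpha_n\in(0,1].\tag{2}$$

Halpern observed that his iteration requires
$$\lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=0}^\infty\alpha_n=\infty.\tag{3}$$
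In 1977, Lions [3] proved its convergence under the further condition
$$\lim_{n\to\infty}\frac{\alpha_n-\alpha_{n+1}}{\alpha_{n+1}^2}=0,\tag{4}$$
which excludes $\alpha_n=1/(n+1)$. Wittmann [4] replaced (4) by $\sum|\alpha_{n+1}-\alpha_n|<\infty$, and for averaged mappings (3) alone is enough; see [5]. For Problem 1 in $\mathbf R^d$, Cabot [6] and Solodov [7] analyzed Euclidean proximal and gradient-projection steps under (3), without a condition like (4).

In 2014, Ceng, Liao, Pang, and Wen [8] combined steepest descent and gradient projection with the auxiliary resolvent of Ceng and Yao [9]. That resolvent is built from a *kernel*, that is, a strongly convex function $K$ with Lipschitz derivative $K'$. The convergence results [8, Theorems 24 and 25] assume that the resolvent is firmly nonexpansive. This is automatic for $K=\frac12\|\cdot\|^2$, but it can fail even for quadratic kernels in the plane (Remark 14). We ask what happens to hierarchical selection when the steps are no longer nonexpansive in any common norm.

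For a single objective, changing kernels are usually handled in one of two ways. The first restores Fejér monotonicity by a summability condition on the changes [10–12]. Similarly, square-summable relative errors are allowed in the proximal point algorithm [13]. The second way uses the Kurdyka–Łojasiewicz inequality [14, 15]. However, smooth convex functions in the plane can violate that inequality, and the curve of minimizers of $f+\alpha\|\cdot\|^2$ can have infinite length [16].

We consider the following scheme. Write $F_n=\varphi_n+\psi_n$, where $\varphi_n$ is proper, lower semicontinuous, and convex, and $\psi_n$ is convex with $L$-Lipschitz gradient. Given $x_0\in\operatorname{dom}f$, put
$$x_{n+1}=\operatorname*{argmin}_{y\in H}\big\{\varphi_n(y)+\langle\nabla\psi_n(x_n)-K_n'(x_n),y\rangle+K_n(y)\big\}.\tag{5}$$
Here $K_n'$ is $\sigma_n$-strongly monotone and $\nu_n$-Lipschitz, and for some constants $\sigma,\nu$,
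$$L/2<\sigma\le\sigma_n\le\nu_n\le\nu.\tag{6}$$
Step sizes are absorbed in $K_n$. The scheme includes proximal, forward-backward, and scaled gradient-projection steps. We say that the kernels have *distortion at most* $\delta_n\in[0,1]$ if
$$\frac{\nu_n-\sigma_n}{\nu_n+\sigma_n}\le\delta_n.\tag{7}$$
The choice $\delta_n\equiv0$ is the Euclidean case, and $\delta_n\equiv1$ adds nothing to (6).

*Problem 2.* For which $\{\alpha_n\}$ and $\{\delta_n\}$ does (5) solve Problem 1, however the kernels are chosen subject to (6) and (7)?

In this paper we treat Problem 2 for nonincreasing sequences with $\alpha_n\to0$.

In finite dimension, we show that (3) suffices for any distortion, provided that the iterates are bounded, or $\Gamma$ is bounded and $g$ is bounded below, or $g$ grows like a power of the norm (Theorem 9). The theorem covers all descent sequences in the sense of Definition 3, including cyclic block-coordinate ones. Monotonicity of $\{\alpha_n\}$ cannot be replaced by Wittmann's condition (Example 10). The main tool is an inequality for arbitrary points in nested convex sets (Theorem 7).

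In infinite dimension, with $g$ strongly convex, we show that the exact requirement is (3) together with
$$\sup_{m<n}\ \sum_{k=m}^{n-1}\left(\frac{\delta_k^2}{k-m+1/\alpha_m}-\varepsilon\alpha_k\right)<\infty,\quad\forall\varepsilon>0\tag{8}$$
(Theorems 11 and 12). In particular, an averaged form of Lions' condition becomes necessary as soon as a fixed positive distortion is allowed, however small (Corollary 13).

## 2. Preliminaries

We normalize $\min f=0$ and write
$$s_n:=\|x_{n+1}-x_n\|,\qquad \Sigma(m,n):=\sum_{k=m}^{n-1}\alpha_k.$$
The notation $\alpha_n\downarrow0$ means that $\{\alpha_n\}\subset(0,1]$ is nonincreasing and tends to zero. We call $g$ $\mu$-strongly convex if $\mu>0$ and $g-\frac\mu2\|\cdot\|^2$ is convex.

The next definition applies the conditions of Attouch, Bolte, and Svaiter [14] to the moving objective $F_n$.

*Definition 3.* A sequence $\{x_n\}\subset\operatorname{dom}f$ is a *descent sequence* if there are $a,b>0$ and $w_n\in\partial F_n(x_{n+1})$ such that, for all $n$,
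$$F_n(x_{n+1})+as_n^2\le F_n(x_n),\qquad \|w_n\|\le bs_n.\tag{9}$$

**Lemma 4** (see [17, 18]).

(i) *We have $\partial F_n=\partial f+\alpha_n\partial g$ and $\psi_n(y)\le\psi_n(x)+\langle\nabla\psi_n(x),y-x\rangle+\frac L2\|y-x\|^2$.*

(ii) *If (7) holds and $r_n=2/(\sigma_n+\nu_n)$, then $r_nK_n'-I$ is $\delta_n$-Lipschitz.*

(iii) *If $H=\mathbf R^d$, all nonempty sublevel sets of $f$ have the same recession cone. Hence they are bounded if $\Gamma$ is bounded, and $\operatorname{dist}(x,\Gamma)=o(\|x\|)$ as $\|x\|\to\infty$ within any one of them.*

Part (ii) follows from the Baillon–Haddad theorem for $K_n-\frac{\sigma_n}2\|\cdot\|^2$. For the last assertion of (iii), note that every cluster point $e$ of $x/\|x\|$ is a recession direction, so $z+\|x\|e\in\Gamma$ whenever $z\in\Gamma$.

**Lemma 5.** (i) *Under (6) and (7), scheme (5) generates a descent sequence. Moreover, for $z\in\operatorname{dom}f$ and $d_n=\|x_n-z\|$,*
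$$d_{n+1}^2+2r_n\big(F_n(x_{n+1})-F_n(z)\big)\le d_n^2+s_n^2+4\delta_ns_nd_{n+1}.\tag{10}$$

(ii) *Every descent sequence satisfies (10) with $r_n=1/b$ and $\delta_n=1$.*

(iii) *Suppose that $H$ is an orthogonal sum of $q$ blocks and that $\varphi_n$ is a sum of functions of the separate blocks. Obtain $x_{n+1}$ from $x_n$ by applying (5) to each block in turn, with the other blocks frozen and with kernels satisfying (6). Then $\{x_n\}$ is a descent sequence.*

*Proof.* (i) Put $p_n=K_n'(x_n)-K_n'(x_{n+1})$. By (5), $p_n-\nabla\psi_n(x_n)\in\partial\varphi_n(x_{n+1})$. Adding $\nabla\psi_n(x_{n+1})$ gives a subgradient $w_n$ with $\|w_n\|\le(\nu+L)s_n$. Convexity and Lemma 4(i) give
$$F_n(x_{n+1})-F_n(z)\le\langle p_n,x_{n+1}-z\rangle+\tfrac L2s_n^2.$$
The choice $z=x_n$ yields (9) with $a=\sigma-L/2$. For general $z$, Lemma 4(ii) shows that
$$2r_n\langle p_n,x_{n+1}-z\rangle\le d_n^2-d_{n+1}^2-s_n^2+2\delta_ns_nd_{n+1}.$$
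Since $r_nL<2$, we obtain (10).

(ii) Use $F_n(x_{n+1})-F_n(z)\le bs_nd_{n+1}$ and $d_{n+1}^2-d_n^2\le2s_nd_{n+1}$.

(iii) We argue as in [19]. Let $s_{n,i}$ be the length of the step in block $i$, so that $\sum_is_{n,i}^2=s_n^2$. The decrease estimates from (i) add up to the first inequality in (9). The optimality conditions give a subgradient at $x_{n+1}$ whose $i$th block has norm at most $\nu s_{n,i}+Ls_n$. Thus $b=\nu+L\sqrt q$ works. □

**Lemma 6.** *Let $g$ be $\mu$-strongly convex, let $\Gamma^*=\{x^*\}$, and suppose that $g(x^*)=0$. For every $\eta>0$ there is $B>0$ such that*
$$g(x)+\eta+Bf(x)\ge\tfrac\mu4\|x-x^*\|^2,\quad\forall x\in H.$$

*Proof.* The function $q=g-\frac\mu4\|\cdot-x^*\|^2$ is continuous, strongly convex, and nonnegative on $\Gamma$. Suppose that $q(y_j)+jf(y_j)<-\eta$ for $j=1,2,\dots$. Then $\{y_j\}$ is bounded and $f(y_j)\to0$. A weak cluster point $y$ lies in $\Gamma$ and satisfies $q(y)\le-\eta$, which is impossible. □

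## 3. Main Results

We begin with the geometric inequality. If each $x_{n+1}$ is the projection of $x_n$ onto $C_{n+1}$, it reduces to a known length bound from the theory of self-contracted curves [20, 21]. For Problem 1 we need arbitrary points and an arbitrarily small coefficient $c$. The use of pointed cones and a finite net of directions in Step 2 comes from that theory; see [21, 22]. The selection of good indices is the classical rising sun argument.

**Theorem 7.** *For every $d\ge1$ and $c\in(0,1]$ there is a constant $M_d(c)$ with the following property. If $C_0\supset C_1\supset\dots\supset C_N$ are closed convex subsets of $\mathbf R^d$ and $x_n\in C_n$ for each $n$, then*
$$\sum_{n<N}\operatorname{dist}(x_n,C_{n+1})\le c\sum_{n<N}\|x_{n+1}-x_n\|+M_d(c)\max_{n\le N}\operatorname{dist}(x_n,C_N).\tag{11}$$

*Proof.* We work with a notion that survives orthogonal projection. A *$(c,\varepsilon)$-chain* consists of points $x_0,\dots,x_N$ with $N\ge1$, times $t_0<\dots<t_N$, vectors $u_n$ with $\|u_n\|\le1$, and numbers $h_n\in[0,t_{n+1}-t_n]$, such that for all $n<m\le N$,
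$$\begin{gathered}\|x_m-x_n\|\le t_m-t_n,\qquad \sum_{k<m}h_k\ge c(t_m-t_0),\\ \langle u_n,x_m-x_n\rangle\ge h_n-\varepsilon(t_m-t_n).\end{gathered}\tag{12}$$

*Claim.* For all $d\ge0$ and $c\in(0,1]$ there is $\varepsilon=\varepsilon_d(c)\in(0,1]$ such that every $(c,\varepsilon)$-chain in dimension $d$ has an index $n<N$ with
$$A_n:=h_n+\langle u_n,x_n-x_0\rangle>\varepsilon(t_N-t_0).\tag{13}$$

For $d=0$ take $\varepsilon=c/2$. No chain exists, as (12) with $n=0$ and $m=1$ shows. Now let $d\ge1$, assume the claim in dimension $d-1$, and set
$$\theta=\varepsilon_{d-1}(c/2),\qquad\beta=\frac{\theta^2}{128(d+1)},\qquad\eta=\beta^d.$$
Steps 1–3 prove the claim in dimension $d$, and Step 4 deduces (11).

*Step 1.* Consider a $(c/2,\theta/2)$-chain in $\mathbf R^d$. Let $Y$ be a finite set of points $y$ such that $r_y:=\|y-x_0\|\in(0,t_N-t_0]$ and
$$\langle u_n,y-x_n\rangle\ge h_n-\eta r_y\quad\text{whenever }t_n-t_0<r_y.\tag{14}$$
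We prove that some unit vector $\xi$ satisfies $\langle\xi,y-x_0\rangle\ge\eta r_y$ for all $y\in Y$.

We may assume that $t_0=0$ and $Y\ne\emptyset$. It suffices to show that, for $k\le d+1$, every convex combination of $k$ of the vectors $e_y=(y-x_0)/r_y$ has norm at least $\beta^{k-1}$. Indeed, by Carathéodory's theorem the point of least norm in their convex hull then has norm at least $\eta$, and we normalize it to obtain $\xi$.

The case $k=1$ is clear. Let $k\ge2$ be the first value for which the assertion fails, say $v=\sum_{i=1}^k\lambda_ie_i$ has norm less than $\beta^{k-1}$. Number the points so that $r:=r_1$ is the smallest of the distances $r_i$. Since $\|v\|\ge(1-\lambda_1)\beta^{k-2}-\lambda_1$, we have $\lambda_1\ge\beta^{k-2}/4$.

Put $\tau=\theta r/(8(d+1))$, and let $p$ be the first index with $t_p\ge\tau$. For $n<p$, we have $A_n\ge-\tau$, and (14) gives
$$\langle u_n,e_i\rangle\ge A_n/r_i-\eta,\quad i=1,\dots,k.\tag{15}$$
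If $A_n>0$, averaging (15) gives $\lambda_1A_n/r\le\|v\|+\eta\le2\beta^{k-1}$. So in every case
$$A_n\le8\beta r=\theta\tau/2,\quad\forall n<p.\tag{16}$$

Choose $j$ with $\lambda_j\ge1/(d+1)$. By (15), $\langle u_n,e_i\rangle\ge-\tau/r-\beta$ for every $i$, while $\langle u_n,v\rangle\le\beta$. Hence
$$|\langle u_n,e_j\rangle|\le(d+1)(\tau/r+2\beta)\le\theta/2,\quad\forall n<p.\tag{17}$$
Project $x_0,\dots,x_p$ and $u_0,\dots,u_{p-1}$ onto $e_j^\perp$, keeping $t_n$ and $h_n$. By (17), the result is a $(c/2,\theta)$-chain in dimension $d-1$. By (16) and (17), each of its quantities (13) is at most $\theta\tau\le\theta t_p$. This contradicts the choice of $\theta$.

*Step 2.* We prove that a chain violating (13) moves away from its starting point at a linear rate.

By comparing volumes, a set of unit vectors with mutual distances at least $\eta/2$ has at most $Q:=\lfloor(5/\eta)^d\rfloor$ elements. Let $Z$ be a maximal such set, and put
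$$D=\frac{16Q}{c\eta},\qquad D'=\frac{6D}c,\qquad\varepsilon=\min\left\{\frac\theta2,\ \frac{c\eta^2}{24Q},\ \frac{\eta}{(2D')^{Q+1}}\right\}.$$
Suppose that a $(c,\varepsilon)$-chain has no index satisfying (13). After translating and scaling, $x_0=0$, $t_0=0$, $t_N=1$, and
$$h_n+\langle u_n,x_n\rangle\le\varepsilon,\quad\forall n<N.\tag{18}$$

Let $B_m=\sum_{k<m}h_k-ct_m/2$, so that $ct_m/2\le B_m\le t_m$. Call $n$ *good* if $B_n\le B_m$ for all $m\ge n$. Both $0$ and $N$ are good. If $n<n'$ are consecutive good indices, then
$$B_{n'}=\min_{m>n}B_m\le B_n+h_n.\tag{19}$$

For a good $n<N$, the part of the chain starting at $n$ is a $(c/2,\theta/2)$-chain. Let $Y_n$ consist of

- the points $x_m$ with $m>n$ and $\varepsilon(t_m-t_n)\le\eta\|x_m-x_n\|$;
- the origin, provided that $\varepsilon/\eta\le\|x_n\|\le1-t_n$.

These points satisfy (14) for that part of the chain. For $x_m$ this follows from (12), because $t_k-t_n<\|x_m-x_n\|$ forces $k<m$. For the origin it follows from (18). Step 1 therefore provides a unit vector $\xi_n$ with
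$$\langle\xi_n,y-x_n\rangle\ge\eta\|y-x_n\|,\quad\forall y\in Y_n.\tag{20}$$

Choose $\zeta_n\in Z$ within $\eta/2$ of $\xi_n$. Let $m>n$ and $\Delta=\varepsilon(t_m-t_n)/\eta$. Then
$$\langle\zeta_n,x_m-x_n\rangle\ge\tfrac\eta2\|x_m-x_n\|-2\Delta.$$
This follows from (20) if $\Delta\le\|x_m-x_n\|$, and from the Cauchy–Schwarz inequality otherwise. Also $\|x_m-x_n\|\ge h_n-\eta\Delta$ by (12). Consequently,
$$\tfrac\eta2h_n\le\langle\zeta_n,x_m-x_n\rangle+3\varepsilon(t_m-t_n)/\eta.\tag{21}$$

Fix a good index $p$, and let $R_p$ be the maximum of $\|x_n\|$ over good $n\le p$. For each $\zeta\in Z$, list the good $n<p$ with $\zeta_n=\zeta$. Apply (21) with $m$ equal to the next index of the list, or to $p$ at the end of the list. The right sides telescope. Summing over $Z$ and using (19), we obtain
$$\frac{c\eta}4t_p\le\frac\eta2B_p\le\frac\eta2\sum_{n<p,\ n\text{ good}}h_n\le Q\left(2R_p+\frac{3\varepsilon t_p}\eta\right).$$
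By the choice of $\varepsilon$,
$$t_p\le DR_p\quad\text{for every good }p.\tag{22}$$

*Step 3.* We derive a contradiction.

Let $\varepsilon\le\rho\le1/D$. By (22) with $p=N$, there is a first good index $n'$ with $\|x_{n'}\|\ge\rho$. The preceding good index $n$ satisfies $t_n\le D\rho$ by (22), and $h_n\le\varepsilon+t_n$ by (18). Hence (19) gives
$$\rho\le\|x_{n'}\|\le t_{n'}\le\tfrac2c(2t_n+\varepsilon)\le D'\rho.$$
Apply this with $\rho=(2D')^{-j}$ for $j=1,\dots,Q+1$. Denote the resulting indices by $n_j$, and put $y_j=x_{n_j}$.

Since $\varepsilon/\eta\le\|y_j\|\le t_{n_j}\le1/2$, the origin belongs to $Y_{n_j}$. If $i<j$, then $\|y_j\|\le t_{n_j}\le\|y_i\|/2$. Thus $n_j<n_i$ and $\|y_i-y_j\|\ge\varepsilon/\eta$, so $y_i\in Y_{n_j}$ too. By (20),
$$q:=-\frac{\langle\xi_{n_j},y_j\rangle}{\|y_j\|}\ge\eta,\qquad\frac{\langle\xi_{n_j},y_i\rangle}{\|y_i\|}\ge-\frac{q\|y_j\|}{\|y_i\|}\ge-\frac q2.$$
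The $Q+1$ unit vectors $y_j/\|y_j\|$ therefore have mutual distances at least $\eta/2$. This contradiction proves the claim.

*Step 4.* We prove (11) with $M_d(c)=1/\varepsilon_d(c)$.

Put $h_n=\operatorname{dist}(x_n,C_{n+1})$. Let $u_n$ be the unit vector pointing from $x_n$ to its projection onto $C_{n+1}$, with $u_n=0$ if $h_n=0$. Then $\langle u_n,y-x_n\rangle\ge h_n$ for all $y\in C_{n+1}$. Choose $t_0=0$ and $t_{n+1}-t_n>\|x_{n+1}-x_n\|$.

Let $p\in\{0,\dots,N\}$ minimize $\sum_{k<p}h_k-ct_p$. Then $\sum_{k<p}h_k\le ct_p$. If $p<N$, the data from $p$ onward form a $(c,0)$-chain. The claim gives an $n\ge p$ such that, for all $z\in C_N$,
$$\varepsilon_d(c)(t_N-t_p)<h_n+\langle u_n,x_n-x_p\rangle\le\langle u_n,z-x_p\rangle\le\|z-x_p\|.$$
Since $\sum_{k\ge p}h_k\le t_N-t_p$, we get $\sum_{k<N}h_k\le ct_N+M_d(c)\operatorname{dist}(x_p,C_N)$. Finally, let each $t_{n+1}-t_n$ decrease to $\|x_{n+1}-x_n\|$. □

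A non-Euclidean step that lowers $f$ can also move along $\Gamma$ in a direction that raises $g$. The next lemma bounds the accumulated effect of such steps in terms of the distance to $\Gamma$, regardless of their number.

**Lemma 8.** *Let $H=\mathbf R^d$, let $\alpha_n\downarrow0$, and let $\{x_n\}$ satisfy (9). Let $m<n$ and $\ell,\gamma>0$, $\rho\ge0$. Assume that*

(i) *$g$ is $\ell$-Lipschitz on an open ball containing $x_m,\dots,x_n$;*

(ii) *$\|w_k\|\ge\gamma\alpha_k$ for $m\le k<n$;*

(iii) *$s_m\le\rho$, and $\operatorname{dist}(x_k,\Gamma)\le\rho$ for $m\le k\le n$.*

*Then, with $M$ depending only on $d,a,b$, and $\ell/\gamma$,*
$$g(x_n)+\frac{a\gamma}{4b}\sum_{k=m}^{n-1}s_k\le g(x_m)+M\ell\rho.\tag{23}$$

*Proof.* Write $f_k=f(x_k)$, $\kappa=a\gamma/(2b)$, and $G_k=g(x_k)+\kappa\sum_{j=m}^{k-1}s_j$. By (ii), $\alpha_k\le bs_k/\gamma$. Dividing the first inequality in (9) by $\alpha_k$ therefore gives
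$$G_{k+1}-G_k\le\frac{f_k-f_{k+1}-as_k^2/2}{\alpha_k}.$$
Suppose that $m\le i<p\le n$ and $f_j\le f_p$ for $i<j<p$. Summation by parts gives
$$\sum_{j=i}^{p-1}\frac{f_j-f_{j+1}}{\alpha_j}=\frac{f_i-f_p}{\alpha_i}+\sum_{j=i+1}^{p-1}\left(\frac1{\alpha_j}-\frac1{\alpha_{j-1}}\right)(f_j-f_p).$$
The last sum is nonpositive because $\{\alpha_j\}$ is nonincreasing. Hence
$$G_p-G_i\le\frac{f_i-f_p-as_i^2/2}{\alpha_i}.\tag{24}$$

Call $k\in[m,n]$ a *peak* if $f_k\ge f_j$ for all $j\in[k,n]$. In particular, $n$ is a peak. If $p$ is the first peak with $p\ge i$, then $f_p=\max_{i\le j\le n}f_j$, so (24) yields $G_p\le G_i$. For consecutive peaks $k<p$, taking $i=k+1$ gives
$$G_p-G_k\le G_{k+1}-G_k\le(\ell+\kappa)s_k.\tag{25}$$

For such a pair, let $h_k=\operatorname{dist}(x_k,\{f\le f_p\})$, and suppose that $k>m$. By Lemma 4(i), $f$ has a subgradient at $x_k$ of norm at most
$$\|w_{k-1}\|+\alpha_{k-1}\ell\le b(1+\ell/\gamma)s_{k-1}.$$
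Thus $f_k-f_p\le b(1+\ell/\gamma)s_{k-1}h_k$. Put $A=2b(1+\ell/\gamma)/a$. If $G_p>G_k$, then (24) with $i=k$ forces $s_k^2\le As_{k-1}h_k$. In view of (25), we have in either case
$$G_p-G_k\le(\ell+\kappa)\sqrt{As_{k-1}h_k}.\tag{26}$$

Let $\Lambda=\sum_{k=m}^{n-1}s_k$. The sublevel sets $\{f\le f_k\}$ at the peaks are nested and contain $\Gamma$. Theorem 7, applied to the iterates at the peaks, gives $\sum h_k\le c\Lambda+M_d(c)\rho$ for every $c\in(0,1]$.

At the first peak, $G$ is at most $G_m$. We now sum (26), using (25) instead when $k=m$, and apply the Cauchy–Schwarz inequality:
$$\frac{G_n-G_m}{\ell+\kappa}\le\rho+\sqrt{A\Lambda\,(c\Lambda+M_d(c)\rho)}\le\sqrt{Ac}\,\Lambda+\left(1+\tfrac12M_d(c)\sqrt{A/c}\right)\rho.$$
Choose $c$ so that $(\ell+\kappa)\sqrt{Ac}\le\kappa/2$. This choice depends only on $a,b$, and $\ell/\gamma$, and it gives (23). □

We can now settle the finite-dimensional case.

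**Theorem 9.** *Let $H=\mathbf R^d$, let $\alpha_n\downarrow0$ with $\sum\alpha_n=\infty$, and let $\{x_n\}$ be a descent sequence for Problem 1. Assume one of the following:*

(G1) *$\{x_n\}$ is bounded;*

(G2) *$\Gamma$ is bounded and $g$ is bounded below;*

(G3) *there are $p\ge1$ and $c_1,c_2>0$ such that $c_1\|x\|^p\le g(x)\le c_2\|x\|^p$ for all large $\|x\|$.*

*Then $\{x_n\}$ is bounded, $f(x_n)\to\min f$, and $\operatorname{dist}(x_n,\Gamma^*)\to0$. In particular, if $g$ is strongly convex with Lipschitz gradient, then every descent sequence converges to the unique solution of (1).*

*Proof.* After adding a constant to $g$, we may assume that $g(x_n)\ge0$ for all $n$, and that $g\ge0$ everywhere in case (G3). Fix $z\in\Gamma^*$ and put $g^*=g(z)$. The subgradient inequality gives
$$\|w_k\|\,\|x_{k+1}-z\|\ge f(x_{k+1})+\alpha_k\big(g(x_{k+1})-g^*\big).\tag{27}$$
By (9), $F_{n+1}(x_{n+1})+as_n^2\le F_n(x_n)$. Hence $s_n\to0$ and $f(x_n)\le F_0(x_0)$.

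*Step 1.* We prove boundedness.

Under (G2), this follows from Lemma 4(iii). Assume (G3), and suppose that $\{x_n\}$ is unbounded. Fix $\vartheta>1$ with $c_1\vartheta^p\ge2c_2$. For large $R$, let $n$ be the first index with $\|x_n\|\ge\vartheta R$, and let $m<n$ be the last earlier index with $\|x_m\|\le R$. Then
$$g(x_n)-g(x_m)\ge c_2R^p.$$

Since the steps are bounded, $x_m,\dots,x_n$ lie in the open ball of radius $2\vartheta R$. The convex function $g$ is nonnegative and $O(R^p)$ on the ball of twice that radius. It is therefore $c_3R^{p-1}$-Lipschitz on the smaller ball. By (27), $\|w_k\|\ge c_4R^{p-1}\alpha_k$ for $m\le k<n$. Here $c_3,c_4>0$ do not depend on $R$.

By Lemma 4(iii), Lemma 8 applies with $\rho=o(R)$. It yields $g(x_n)-g(x_m)\le o(R^p)$, a contradiction.

*Step 2.* We prove that the iterates approach $\Gamma$.

Since $w_k\to0$ and $\alpha_k\to0$, (27) implies $f(x_n)\to0$. Every cluster point therefore lies in $\Gamma$, and
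$$\rho_m:=\sup_{k\ge m}\max\{s_k,\operatorname{dist}(x_k,\Gamma)\}\longrightarrow0.$$

*Step 3.* We prove that $\limsup g(x_n)\le g^*$.

Fix $\varepsilon>0$ and $R>\sup\|x_n-z\|$. Let $\ell>0$ be a Lipschitz constant of $g$ on the ball of radius $R$ about $z$, and put $\gamma=\varepsilon/R$. If $g(x_k)\ge g^*+\varepsilon$ for $m<k\le n$, then (27) shows that Lemma 8 applies to $m,n$ with $\rho=\rho_m$.

If $g(x_k)\ge g^*+\varepsilon$ held for all large $k$, then (23) would give $\sum s_k<\infty$. This is impossible, since then $s_k\ge\gamma\alpha_k/b$ for all large $k$. So $g(x_m)<g^*+\varepsilon$ for infinitely many $m$. Given a large $n$, let $m\le n$ be the last such index. By (23),
$$g(x_n)\le g^*+\varepsilon+M\ell\rho_m.$$
As $n\to\infty$, also $m\to\infty$. Hence $\limsup g(x_n)\le g^*+\varepsilon$.

Steps 2 and 3 place all cluster points in $\Gamma^*$. Finally, a strongly convex function with Lipschitz gradient satisfies (G3) with $p=2$. □

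By Lemma 5, Theorem 9 applies to (5) and to its cyclic block version, for any kernels satisfying (6). Nonsummability is necessary in every nonzero space. Indeed, for $f=0$ and $g=\frac14\|\cdot\|^2$, the Euclidean gradient step is
$$x_{n+1}=(1-\alpha_n/2)x_n,\tag{28}$$
and these iterates do not tend to $0$ if $x_0\neq0$ and $\sum\alpha_n<\infty$. The next example shows that monotonicity cannot be replaced by bounded variation.

*Example 10.* On $\mathbf R^2$, let $f(u,v)=\phi(v)$, where $\phi(0)=0$ and $\phi'(v)=\max\{-1,\min\{v^3,1\}\}$. Let $g(u,v)=\frac12u^2+\frac12(v-1)^2$. Then $\Gamma^*=\{0\}$. At a point $x_n=(1/2,v_n)$ with $0<v_n\le1/4$, choose a sign and put
$$\alpha_n=\frac{v_n^3}{1-v_n\pm1/2},\qquad U_n=\frac16\begin{pmatrix}1&\mp1\\\mp1&2\end{pmatrix}.$$
Take $\psi_n=F_n$ and $K_n(x)=\frac12\langle U_n^{-1}x,x\rangle$. Condition (6) holds, because $\|U_n\|<1/2$ and we can take $L=4$. Since $\nabla F_n(x_n)=\frac{\alpha_n}2(1,\pm1)$, scheme (5) gives
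$$x_{n+1}=x_n-U_n\nabla F_n(x_n)=(1/2,\ v_n\mp\alpha_n/12).$$

Start at $v_0=1/5$. In round $k=10,11,\dots$, use the upper sign until $v_n\le1/k$, and then the lower sign until $v_n\ge2/k$. As $\frac23v_n^3\le\alpha_n\le4v_n^3$, each round ends, $v_n$ stays in $(0,1/4]$, and $v_n=O(1/k)$ during round $k$.

Round $k$ contributes at least $12/k$ to $\sum\alpha_n$. In each half of the round, $\alpha_n$ is monotone and $O(k^{-3})$. Thus (3) holds and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, but $x_n\to(1/2,0)\notin\Gamma^*$.

We turn to general Hilbert spaces. The proof below adds a time-weighted objective gap to a squared distance, a classical device for proximal methods (compare [23]), and restarts the weight along the sequence.

**Theorem 11.** *Let $H$ be any real Hilbert space, and let $g$ in Problem 1 be $\mu$-strongly convex. Let $\alpha_n\downarrow0$ and $\{\delta_n\}\subset[0,1]$ satisfy (3) and (8). Then every sequence generated by (5)–(7) converges strongly to the unique solution $x^*$. If (8) holds with $\delta_n\equiv1$, the same is true of every descent sequence.*

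*Proof.* Normalize $g(x^*)=0$ and put $d_n=\|x_n-x^*\|$. By Lemma 5, in both cases (9) and (10) hold with $z=x^*$ and $0<r\le r_n\le r'$ for some constants $r,r'$.

*Step 1.* We derive two one-step estimates.

Fix $\eta>0$ and take $B$ from Lemma 6. We consider only indices so large that $B\alpha_{n-1}\le1/2$. The functions
$$\Phi_n:=\frac{F_n+\eta\alpha_n}{1-B\alpha_n}=f+\frac{\alpha_n}{1-B\alpha_n}(g+\eta+Bf)$$
are nonnegative and nonincreasing in $n$. Therefore $V_n:=\Phi_{n-1}(x_n)$ satisfies
$$V_{n+1}+as_n^2\le V_n,\qquad\tfrac\mu4\alpha_nd_{n+1}^2\le V_{n+1}\le2F_n(x_{n+1})+2\eta\alpha_n.\tag{29}$$
Since $F_n$ is $\mu\alpha_n$-strongly convex and $F_n(x^*)=0$, we also have $F_n(x_{n+1})\le b^2s_n^2/(2\mu\alpha_n)$. Put $c=\min\{1,r\mu/8,a\mu/(2b^2)\}$. Combining this bound with (10) and (29) gives
$$\begin{aligned}(1+c\alpha_n)d_{n+1}^2+\tfrac r2V_{n+1}&\le d_n^2+s_n^2+4\delta_ns_nd_{n+1}+2r'\eta\alpha_n,\\(1+c\alpha_n)V_{n+1}+\tfrac a2s_n^2&\le V_n+2\eta\alpha_n^2.\end{aligned}\tag{30}$$

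*Step 2.* We estimate a weighted energy on an interval.

Fix a large $m$. For $k\ge m$, put
$$t_k=k-m+1/\alpha_m,\qquad E_k=d_k^2+\tfrac r4t_kV_k.$$
Take $n=k$ in (30), and add $rt_k/4$ times the second inequality to the first. For large $m$ we have $art_k/8-1\ge art_k/16$. Moreover,
$$4\delta_ks_kd_{k+1}-\frac{art_k}{16}s_k^2\le\frac{M_0\delta_k^2}{t_k}d_{k+1}^2,\qquad M_0=\frac{64}{ar}.$$
It follows that
$$\left(1+c\alpha_k-\frac{M_0\delta_k^2}{t_k}\right)E_{k+1}\le E_k+2r'\eta\alpha_k(1+\alpha_kt_k).\tag{31}$$

Once $M_0\alpha_m\le1/2$, the factor on the left is at least $\exp(c\alpha_k/2-2M_0\delta_k^2/t_k)$. By (8), there is $M_1\ge0$, independent of $m,n$, and $\eta$, such that
$$2M_0\sum_{k=m}^{n-1}\delta_k^2/t_k\le M_1+\tfrac c4\Sigma(m,n).$$
Also $\alpha_kt_k\le1+\Sigma(m,k)$. Iterating (31), we obtain for $m\le l\le n$
$$E_n\le\exp\left(M_1+\tfrac c4\Sigma(m,l)-\tfrac c4\Sigma(l,n)\right)E_l+\eta\Psi(\Sigma(m,n)),\tag{32}$$
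where $\Psi(s)=2r's(2+s)e^{M_1+cs/4}$.

*Step 3.* We prove that $d_n\to0$.

Choose large indices $m_0<m_1<\cdots$ with $1\le\Sigma(m_i,m_{i+1})\le2$. Then $1/\alpha_{m_i}\le m_{i+1}-m_i$. Set
$$X_i=d_{m_{i+1}}^2+\tfrac r4(m_{i+1}-m_i)V_{m_{i+1}}.$$
We use (32) with $m=m_i$ and $l=m_{i+1}$, so that $E_l\le2X_i$.

Fix an integer $q$ with $2e^{M_1+c/2-cq/4}\le1/2$. For $n=m_{i+q+1}$ we have $X_{i+q}\le E_n$, and hence
$$X_{i+q}\le\tfrac12X_i+\eta\Psi(2q+2).$$
Thus $\limsup X_i\le2\eta\Psi(2q+2)$. For $m_{i+1}\le n\le m_{i+2}$, (32) gives $d_n^2\le2e^{M_1+c/2}X_i+\eta\Psi(4)$. So $\limsup d_n^2$ is at most $\eta$ times a constant independent of $\eta$. Letting $\eta\to0$ finishes the proof. □

Condition (8) cannot be weakened, even for quadratic data.

**Theorem 12.** *Let $H$ be infinite-dimensional, let $\alpha_n\downarrow0$, and let $\{\delta_n\}\subset[0,1]$ be nonincreasing. If (8) fails, there exist a continuous convex quadratic form $f$, a function $g=\frac\mu2\|\cdot-v\|^2$ with $\mu>0$, and quadratic kernels satisfying (6) and (7), for which (5) generates an unbounded sequence.*

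*Proof.* Halving all $\delta_n$ does not affect (8), so assume that $\delta_n\le1/2$. Let $\varepsilon$ be a value for which (8) fails, and put
$$c_0=\tfrac12e^{-6},\qquad\tau=\tfrac14c_0,\qquad\mu=\min\{1/8,\ \tau^2\varepsilon/12\},\qquad\beta_k=\mu\alpha_k.$$
We first construct a finite-dimensional example for each pair $m<n$.

*Step 1.* We choose the data.

For $m\le k<n$, put $t_k=k-m+1/\beta_m$. Let $I_0,\dots,I_{J-1}$ be the nonempty sets among
$$I_j=\{k\in[m,n):2^j\le\beta_mt_k<2^{j+1}\},$$
and let $D_j=\sum_{k\in I_j}\delta_k/t_k$. The sum of $1/t_k$ over $I_j$ is at most $2$, and it is at least $1/4$ if $j<J-1$. Hence $D_j\le1$. By monotonicity, $\delta_k\le4D_{j-1}$ for $k\in I_j$ with $j\ge1$. Therefore
$$\sum_{k=m}^{n-1}\frac{\delta_k^2}{t_k}\le1+4\sum_{1\le j<J}D_{j-1}D_j\le1+4\sum_{j<J}D_j^2.\tag{33}$$

Put $R_0=1$ and, for $j<J$,
$$\lambda_j=2^{-j}\beta_m,\qquad\theta_j=\tau D_j,\qquad v_j=\theta_jR_j,\qquad R_{j+1}=R_j\sqrt{1-\theta_j^2}.$$
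Finally, let $\lambda_J=0$ and $v_J=R_J$. Then $\sum_{i\ge j}v_i^2=R_j^2$; in particular, $\|v\|=1$. On $\mathbf R^{J+1}$ take
$$f(x)=\tfrac12\sum_{i=0}^J\lambda_i(x^i)^2,\qquad g(x)=\tfrac\mu2\|x-v\|^2.$$

*Step 2.* We construct an orbit of (5).

For $k\in I_j$, put $\gamma_k=\delta_k\theta_j\max\{c_0/t_k-\beta_k,0\}$. Let $\gamma_k^i=\gamma_k$ when $k\in I_j$ and $i\ge j$, and let $\gamma_k^i=0$ in all other cases. Define $x_k^i=v_i\xi_k^i$, where
$$\xi_0^i=1,\qquad\xi_{k+1}^i=(1-\lambda_i-\beta_k+\gamma_k^i)\xi_k^i+\beta_k.\tag{34}$$
Thus $x_{k+1}=x_k-\nabla F_k(x_k)+e_k$, with $e_k^i=\gamma_k^ix_k^i$. We check that
$$\|e_k\|\le\delta_k\|\nabla F_k(x_k)\|.\tag{35}$$

Induction in (34) gives $0\le\xi_k^i\le\xi_k^J$ and $\xi_k^J\ge1$. For $k<m$ we have $\lambda_i\le\beta_k$, so $\xi_m^i\ge1/2$ and $\xi_m^J=1$.

Now let $k\in I_j$, so that $1\le\lambda_jt_k<2$. For $m\le l<k$ we have $\gamma_l^j=\gamma_l$ and
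$$1-\lambda_j-\beta_l+\gamma_l\ge(1-2\lambda_j)(1-\beta_l+\gamma_l).$$
Since $1-2\lambda_j\ge e^{-3\lambda_j}$, another induction gives
$$\xi_k^j\ge\tfrac12(1-2\lambda_j)^{k-m}\xi_k^J\ge c_0\xi_k^J.$$
The $j$th coordinate of $\nabla F_k(x_k)$ is therefore
$$v_j\big((\lambda_j+\beta_k)\xi_k^j-\beta_k\big)\ge\theta_jR_j\xi_k^J(c_0/t_k-\beta_k).$$
On the other hand, $\|e_k\|\le\gamma_kR_j\xi_k^J$. This proves (35) for $m\le k<n$. For all other $k$, $e_k=0$.

Any unit vector can be mapped to any other by a symmetric orthogonal matrix. So (35) provides a symmetric matrix $U_k$ with
$$\|U_k-I\|\le\delta_k,\qquad x_{k+1}=x_k-U_k\nabla F_k(x_k).$$
This is (5) with $\psi_k=F_k$ and $K_k(x)=\frac12\langle U_k^{-1}x,x\rangle$. Conditions (6) and (7) hold with $L=1/4$, $\sigma_k=1/(1+\delta_k)\ge2/3$, and $\nu_k=1/(1-\delta_k)\le2$.

*Step 3.* We prove that these orbits become arbitrarily large, and combine them.

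By (34), $\xi_n^J\ge\prod_{k=m}^{n-1}(1-\beta_k)(1+\gamma_k)$. Also
$$\sum_{k\in I_j}\gamma_k\ge c_0\tau D_j^2-\sum_{k\in I_j}\beta_k,\qquad\log v_J\ge-\tau^2\sum_{j<J}D_j^2.$$
Using $\log(1+\gamma_k)\ge\gamma_k/2$, $\log(1-\beta_k)\ge-2\beta_k$, and (33), we obtain
$$\log x_n^J\ge\tau^2\sum_{j<J}D_j^2-3\mu\Sigma(m,n)\ge\frac{\tau^2}4\left(\sum_{k=m}^{n-1}\frac{\delta_k^2}{t_k}-\varepsilon\Sigma(m,n)-1\right).$$
Replacing $t_k$ by $k-m+1/\alpha_m$ changes the sum of $\delta_k^2/t_k$ by at most $1+\log(1/\mu)$. Since (8) fails, the right side is unbounded above as $m,n$ vary.

For each $l\ge1$, choose an example whose orbit reaches norm at least $l^2$. Divide its vector $v$ and its orbit by $l$, keeping the same matrices. Take the orthogonal sum of these examples, which is well defined because $\sum l^{-2}<\infty$. The constants $\mu,L,\sigma_k,\nu_k$ are common to all summands, so (6) and (7) still hold. The resulting orbit is unbounded. Embed this sum in $H$, extending the operator of $f$ by zero and each $U_k$ by the identity on the orthogonal complement. □

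**Corollary 13.** *Let $H$ be infinite-dimensional, let $\alpha_n\downarrow0$, and let $\{\delta_n\}\subset[0,1]$ be nonincreasing. Call this pair of sequences reliable if, for every instance of Problem 1 with strongly convex $g$, every sequence generated by (5)–(7) converges strongly to the solution.*

(i) *The pair is reliable if and only if (3) and (8) hold.*

(ii) *If $\inf\delta_n>0$, it is reliable if and only if*
$$\sup_{m<n}\left(\log\frac{\alpha_m}{\alpha_n}-\varepsilon\sum_{k=m}^{n-1}\alpha_k\right)<\infty,\quad\forall\varepsilon>0.\tag{36}$$

(iii) *If $\alpha_n=1/(n+1)$, it is reliable if and only if $\delta_n\to0$.*

(iv) *The sequence $\{\delta_n\}$ forms a reliable pair with every nonsummable $\alpha_n\downarrow0$ if and only if $\sum\delta_n^2/(n+1)<\infty$.*

*Proof.* (i) Combine Theorems 11 and 12 with (28).

(ii) Comparison with an integral shows that, in this case, (8) is equivalent to
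$$\sup_{m<n}\big(\log(1+(n-m)\alpha_m)-\varepsilon\Sigma(m,n)\big)<\infty,\quad\forall\varepsilon>0.$$
This follows from (36), because $1+(n-m)\alpha_m\le(\alpha_m/\alpha_n)(1+\Sigma(m,n))$. Condition (36) also forces $\sum\alpha_n=\infty$. Conversely, apply the displayed bound to $m$ and $n'=n+\lceil1/\alpha_n\rceil$. Since $(n'-m)\alpha_m\ge\alpha_m/\alpha_n$ and $\Sigma(n,n')\le2$, we obtain (36).

(iii) The summand in (8) equals $(\delta_k^2-\varepsilon)/(k+1)$.

(iv) By monotonicity, the sums in (8) are at most $\sum_k\delta_k^2/(k+1)$. This proves sufficiency. Suppose instead that $P_n=\sum_{k\le n}\delta_k^2/(k+1)\to\infty$, and take
$$\alpha_n=\frac{\delta_n^2}{(n+1)(1+P_n)}.$$
Then $\alpha_n\downarrow0$, and $\sum\alpha_n=\infty$ by the Abel–Dini theorem. As $\alpha_n=o(\delta_n^2/(n+1))$, condition (8) fails with $m=0$. □

*Remark 14.* In (5), the same kernel acts on $f$ and $g$ within each step. In [8], by contrast, a resolvent with kernel $K$ is followed by a Euclidean steepest-descent step. For that arrangement, firm nonexpansivity cannot simply be omitted.

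Indeed, let $f$ be the indicator function of $\mathbf R\times\{0\}$, and let $K(u,v)=\frac12(u-v)^2+\frac12v^2$. The resolvent is the oblique projection $S(u,v)=(u-v,0)$. With $g$ as in Example 10, consider
$$y_n=Sx_n,\qquad x_{n+1}=y_n-\alpha_n\nabla g(y_n).$$
Then $y_n=(u_n,0)$ with $u_{n+1}+1=(1-\alpha_n)(u_n+1)$. Under (3), the iterates tend to $(-1,0)$, whereas the solution is the origin.

*Remark 15.* Lions' condition (4) gives $\log(\alpha_k/\alpha_{k+1})=o(\alpha_k)$, and (36) is a uniformly averaged version of this relation. Consider smooth strongly convex $g$, any fixed positive distortion bound, and $\alpha_n=(n+1)^{-s}$ with $s>0$. Convergence to the solution is then guaranteed exactly for $s\le1$ in finite dimension, and exactly for $s<1$ in infinite dimension. Corollary 13(iv) allows distortions of order $(\log n)^{-s}$ for every $s>1/2$. These decay far more slowly than the summable deviations in [12] or the square-summable relative errors in [13].

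Our results concern two levels of convex minimization. They do not treat the third level or the nonpotential operators of [8], and they do not characterize nonmonotone parameter sequences. The constant obtained in Theorem 7 grows extremely fast with $d$, and no convergence rate is claimed.

## References

[1] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[2] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[3] P.-L. Lions, "Approximation de points fixes de contractions," *Comptes Rendus de l'Académie des Sciences, Série A*, vol. 284, pp. 1357–1359, 1977.

[4] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

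[5] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proceedings of the American Mathematical Society*, vol. 135, pp. 99–106, 2007.

[6] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM Journal on Optimization*, vol. 15, pp. 555–572, 2005.

[7] M. Solodov, "An explicit descent method for bilevel convex optimization," *Journal of Convex Analysis*, vol. 14, pp. 227–237, 2007.

[8] L.-C. Ceng, C.-W. Liao, C.-T. Pang, and C.-F. Wen, "Hybrid iterative scheme for triple hierarchical variational inequalities with mixed equilibrium, variational inclusion, and minimization constraints," *Abstract and Applied Analysis*, vol. 2014, Article ID 767109, 2014.

[9] L.-C. Ceng and J.-C. Yao, "A hybrid iterative scheme for mixed equilibrium problems and fixed point problems," *Journal of Computational and Applied Mathematics*, vol. 214, pp. 186–201, 2008.

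[10] P. L. Combettes and B. C. Vũ, "Variable metric quasi-Fejér monotonicity," *Nonlinear Analysis*, vol. 78, pp. 17–31, 2013.

[11] M. N. Bùi and P. L. Combettes, "Bregman forward-backward operator splitting," *Set-Valued and Variational Analysis*, vol. 29, pp. 583–603, 2021.

[12] S. Bonettini and M. Prato, "New convergence results for the scaled gradient projection method," *Inverse Problems*, vol. 31, Article ID 095008, 2015.

[13] D. Han and B. He, "A new accuracy criterion for approximate proximal point algorithms," *Journal of Mathematical Analysis and Applications*, vol. 263, pp. 343–354, 2001.

[14] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods," *Mathematical Programming*, vol. 137, pp. 91–129, 2013.

[15] M. Adly, A. Chazottes, E. Chouzenoux, J.-C. Pesquet, and F. Sureau, "Variable Bregman majorization-minimization algorithms for nonconvex nonsmooth optimization, with application to Poisson imaging," arXiv:2604.12829, 2026.

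[16] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Mathematical Programming*, vol. 195, pp. 553–603, 2022.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[19] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Mathematical Programming*, vol. 146, pp. 459–494, 2014.

[20] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

[21] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis*, vol. 25, pp. 1211–1239, 2015.

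[22] A. Daniilidis, R. Deville, and E. Durand-Cartagena, "Metric and geometric relaxations of self-contracted curves," *Journal of Optimization Theory and Applications*, vol. 182, pp. 81–109, 2019.

[23] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.
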